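\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}

\title{Feedback Stabilization of the Bayesian EM Algorithm\\ at Arbitrarily Degenerate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation-maximization (EM) algorithm typically converges sublinearly to degenerate maxima, such as those of over-specified mixtures. Its known accelerations are provably fast only for special kinds of degeneracy. This paper shows that a single feedback law restores linear convergence whatever the degeneracy. The controller fades out a conjugate prior, predicts the resulting motion of the equilibrium with a linear filter, and applies an Aitken correction. Suppose that the EM map, acting on $p$ sufficient statistics, is Lipschitz and subanalytic. Then, from almost every initial state, the closed loop converges to a fixed point whose posterior density is at least the initial one. The fixed-point residual falls below $\varepsilon$ after $4(p+10)\log_2(1/\varepsilon)+\mathcal{O}(1)$ EM steps, where only the additive constant depends on the model, the data and the initial state. No identifiability, growth, concavity or isolation condition is needed. A variant takes $\mathcal{O}(\log\log(1/\varepsilon))$ steps. We also treat smooth models with an isolated degeneracy of any finite order, with bounds that are uniform under sampling error.
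\end{abstract}

\section{Introduction}

This work starts from the Lyapunov analysis of EM by \citet{romero2019} and of its maximum a posteriori version (MAP-EM) by \citet{romero2020}. The latter paper gives conditions for exponential stability, and observes that they probably hold at few maximizers, because EM is often sublinear. It closes by proposing that a controller be designed to enforce the stability that the algorithm lacks. We ask how far this proposal can be taken: is there one controller, built without knowledge of the model, that makes EM fast at every kind of equilibrium?

The difficulty lies in singular information matrices. For example, EM needs a number of iterations polynomial in the sample size to fit an over-specified Gaussian mixture \citep{dwivedi2020}. More generally, the rates known for descent methods on analytic functions are sublinear once the {\L}ojasiewicz exponent exceeds $1/2$ \citep{attouch2009}. The usual accelerators of EM \citep{louis1982,jamshidian1997,varadhan2008} imitate Newton's method, which can itself behave erratically at a singular root \citep{griewank1983}.

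Faster rates have been obtained for particular degeneracies. \citet{ho2020} and \citet{ren2022} analyze Newton and Polyak steps for essentially homogeneous singularities. \citet{davis2024} prove a local nearly linear rate for gradient descent with adaptive steps under fourth-order growth. \citet{wang2026} prove local linear convergence of gradient methods for over-parameterized Gaussian mixtures. Tensor methods \citep{doikov2022} and deflation \citep{leykin2006} reach higher degeneracies, but they use derivatives whose order grows with the degeneracy, and the cited guarantees assume uniform convexity and an isolated complex root, respectively.

In this paper, we answer the question affirmatively for all Lipschitz subanalytic EM maps. This class allows singularities of any order, continua of equilibria, and boundary equilibria at which mixture weights vanish. Theorem~\ref{thm:linear} gives global convergence, with a residual that decays at the same geometric rate for every model. Theorem~\ref{thm:super} gives superlinear convergence. Theorem~\ref{thm:robust} covers smooth non-analytic models and sampling error. After a finite transient, each cycle of the controller uses $p+10$ EM steps and one $p\times p$ matrix factorization. A cycle thus costs more than a step of the adaptive gradient methods above, but its cost does not depend on the singularity.

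Several ingredients are classical. The anchored iteration is due to \citet{halpern1967}, and the use of a generic anchor to \citet{chow1978}. Fractional power series along a path that ends at a singular root underlie the endgames of numerical algebraic geometry \citep{morgan1992} and high-order interior-point methods \citep{stoer1998}. The predictor of Theorem~\ref{thm:super} is taken from that literature. Compared to these works, our analysis adds two observations. First, for a generic prior, the conditioning of the path obeys bounds whose exponents do not depend on the model, even when the EM map is not differentiable. Second, one filter of growing order meets the resulting accuracy requirement without knowing any of the fractional powers. The Lyapunov function of MAP-EM then makes the result global.

\section{Background: MAP-EM with a Tunable Prior}

Let $y$ be the observed data and $x$ the complete data, with $\theta\to x\to y$ a Markov chain. Write $\ell(\theta)\triangleq-\log p(\theta|y)$, and let $d(\theta,\hat\theta)$ be the Kullback--Leibler divergence of $p(x|y,\hat\theta)$ from $p(x|y,\theta)$. We work with the usual, possibly curved, exponential form
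\[
\log p(\theta|x)=L(S(x),\theta)+\text{terms free of }\theta,\qquad
L(s,\theta)\triangleq\langle s,\phi(\theta)\rangle-\psi(\theta),
\]
where the prior is absorbed in $\psi$. The E-step computes $\bar S(\hat\theta)\triangleq\mathbb{E}[S(x)|y,\hat\theta]$, and the M-step maximizes $L(\bar S(\hat\theta),\cdot)$. By \citet[Proposition~1]{romero2020},
\begin{equation}\label{eq:surrogate}
L(\bar S(\hat\theta),\theta)=-\ell(\theta)-d(\theta,\hat\theta)+\text{terms free of }\theta,
\qquad d\ge0,\quad d(\theta,\theta)=0.
\end{equation}
This is the only statistical fact that we use. We take the sufficient statistic as the state. If it obeys affine constraints, we use coordinates on the corresponding affine space.

\begin{assumption}\label{ass:em}
There is a compact convex set $K\subset\R^p$ with nonempty interior such that $L(s,\cdot)$ has a unique maximizer $\vartheta(s)$ for each $s\in\inter K$. The functions $\phi\circ\vartheta$ and $\psi\circ\vartheta$ are finite and continuous on $\inter K$. The functions $T\triangleq\bar S\circ\vartheta$ and $V\triangleq\ell\circ\vartheta$ extend continuously to $K$, and $T(K)\subset K$.
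\end{assumption}

EM is the system $s_{k+1}=T(s_k)$, and its equilibria are the zeros of $G(s)\triangleq s-T(s)$. By an \emph{EM step} we mean one evaluation of $T$.

\subsection{A Lyapunov Perspective}

Let $m\in\inter K$ be the initial state, and multiply the prior by $\exp(\lambda L(m,\theta))$. This adds pseudo-observations with statistic $m$ and weight $\lambda>0$. The resulting MAP-EM map and its residual are
\[
T_\lambda(s)\triangleq\frac{T(s)+\lambda m}{1+\lambda},\qquad
R_\lambda(s)\triangleq G(s)+\lambda(s-m)=(1+\lambda)\bigl(s-T_\lambda(s)\bigr).
\]
Each costs one EM step. Up to a constant, the new negative log-posterior is
\[
V_\lambda(s)\triangleq V(s)+\lambda\bigl[L(m,\vartheta(m))-L(m,\vartheta(s))\bigr],\qquad s\in\inter K.
\]
The bracket is nonnegative. Hence $V_\lambda\ge V$, the function $V_\lambda$ is nondecreasing in $\lambda$, and $V_\lambda(m)=V(m)$.

\begin{lemma}\label{lem:lyap}
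Under Assumption~\ref{ass:em}, $V_\lambda(T_\lambda(s))\le V_\lambda(s)$ for $s\in\inter K$, with equality only if $\vartheta(T_\lambda(s))=\vartheta(s)$. Along every trajectory of $T_\lambda$ in $K$, we have $\liminf\|R_\lambda\|=0$.
\end{lemma}

The proof is in Appendix~\ref{app:lyap}. If $T(T(m))=T(m)$, then EM stops after one step and needs no control. We exclude such initial states throughout, so in particular $G(m)\neq0$.

\section{The Feedback Approach}

A bounded gain on the EM step cannot achieve our goal. If $G(s)=\mathcal{O}(|s|^3)$ in one dimension and $|s_{k+1}-s_k|\le C|G(s_k)|$, then $s_k^{-2}$ grows by a bounded amount per step near the origin. The error then decays no faster than $k^{-1/2}$. Our controller therefore has unbounded gain. It acts through the weight $\lambda$ and through the choice of the points at which EM steps are taken.

\subsection{The Controller}

The \emph{corrector} $\mathcal{N}_\lambda(z)$ is a finite-difference form of Aitken acceleration. It builds the matrix $J$ with columns
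\[
\lambda^{-4}\bigl(R_\lambda(z+\lambda^4\mathbf{e}_i)-R_\lambda(z)\bigr),\qquad i=1,\dots,p,
\]
and then applies $z\leftarrow z-J^{-1}R_\lambda(z)$ nine times, keeping $J$ fixed.

Fix an integer $a\ge4$ and put $\lambda_k\triangleq2^{-k/a}$. The choice $a=4$ suffices until Section~\ref{sec:robust}. Starting from $b_0=m$, the controller runs in epochs $j=1,2,\dots$, each with three phases.

\begin{enumerate}[itemsep=2pt]
\item \emph{Settle.} Iterate $T_{2^{-j}}$ from $b_{j-1}$, and stop at the first point $b_j$ with $\|R_{2^{-j}}(b_j)\|<2^{-14j}$. Set $s_{aj}=b_j$.
\item \emph{Fill the memory.} For $aj<k\le2aj$, start from $s_{k-1}$ and lower $\log\lambda$ from $\log\lambda_{k-1}$ to $\log\lambda_k$ in the fewest equal steps of size at most $\lambda_k^4$. Apply $\mathcal{N}_\lambda$ at each new weight, and call the result $s_k$.
\item \emph{Cruise.} For $k>2aj$, put $w=\lfloor2k/a\rfloor$ and
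\begin{equation}\label{eq:law}
s_k=\mathcal{N}_{\lambda_k}\!\left(\sum_{i=1}^{w}(-1)^{i+1}\binom{w}{i}s_{k-i}\right).
\end{equation}
\end{enumerate}

A state $s_k$ from phase 2 or 3 is \emph{accepted} if
\begin{gather}
\|R_{\lambda_k}(s_k)\|\le\lambda_k^2,\qquad \|s_k-s_{k-1}\|\le\frac{a}{\log_2(1/\lambda_k)},\label{eq:test1}\\
V(s_k)\le V(m),\qquad \|s_k-b_j\|\le\|G(m)\|.\label{eq:test2}
\end{gather}
If a test fails, if $J$ is singular, or if a point outside $K$ is produced, then the epoch is \emph{abandoned} and the next one begins from $b_j$.

One cycle of \eqref{eq:law}, with its tests, uses $p+10$ EM steps, one evaluation of $V$, one factorization, and $\mathcal{O}(pk)$ operations for the filter. The filter sets the $w$th backward difference of the state to zero, so it is a chain of $w$ integrators. The numerical exponents were chosen to keep the proofs short.

\subsection{Equilibria under a Vanishing Prior}

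A set is \emph{subanalytic} if it is locally the projection of a bounded set described by finitely many real-analytic equations and inequalities. A map is called subanalytic if its graph is.

\begin{assumption}\label{ass:tame}
The map $T$ is Lipschitz and subanalytic on $K$.
\end{assumption}

This holds if $K$ is semialgebraic and $T$ is analytic near $K$. It also allows projections and thresholding in the M-step. Appendix~\ref{app:examples} verifies it for Gaussian mixtures. The next lemma describes the equilibria of $T_\lambda$ for small $\lambda$.

\begin{lemma}\label{lem:charts}
Let $K\subset\R^p$ be compact, and let $G:K\to\R^p$ be Lipschitz and subanalytic. For almost every $m\in\R^p$, there are an integer $q\ge1$, constants $\kappa,t_*,C>0$ and finitely many maps $\Gamma_\nu$ with the following properties for $0<\lambda\le t_*^q$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\|m'-m\|\le\kappa$, the solutions $s\in K$ of $G(s)+\lambda(s-m')=0$ are exactly the points $\Gamma_\nu(m',\lambda)$.
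\item The map $(m',t)\mapsto\Gamma_\nu(m',t^q)$ extends holomorphically to a neighborhood of the complex set $\{\|m'-m\|\le\kappa,\ |t|\le t_*\}$.
\item If $\|m'-m\|\le\kappa/2$, the ball of radius $\lambda/C$ about $\Gamma_\nu(m',\lambda)$ lies in $K$. On this ball, $G$ is analytic and $\|D^2G\|\le C\lambda^{-2}$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:charts} for the proof. By (a), we have $R_\lambda(\Gamma_\nu(m',\lambda))=\lambda(m'-m)$. Differentiating in $m'$ and using (b) gives
\begin{equation}\label{eq:cond}
\bigl\|DR_\lambda(\Gamma_\nu(m,\lambda))^{-1}\bigr\|=\lambda^{-1}\|D_{m'}\Gamma_\nu(m,\lambda)\|=\mathcal{O}(1/\lambda).
\end{equation}
Applying (a) with $m'=m+R_\lambda(s)/\lambda$ gives
\begin{equation}\label{eq:eb}
\min_\nu\|s-\Gamma_\nu(m,\lambda)\|=\mathcal{O}\bigl(\|R_\lambda(s)\|/\lambda\bigr)
\quad\text{whenever }s\in K,\ \|R_\lambda(s)\|\le\kappa\lambda.
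\end{equation}
The singularity determines $q$, but $q$ does not appear in the exponents in (c), \eqref{eq:cond} or \eqref{eq:eb}. This is why one controller can serve every model.

\subsection{Tracking a Moving Equilibrium}

We now isolate what the controller needs from a curve of equilibria. In the following definition, the reader may take $\lo=0$ and $\tilde R_\lambda=R_\lambda$ until Section~\ref{sec:robust}.

\begin{definition}\label{def:track}
Let $0\le\lo<\hi\le1$. A curve $\gamma(\lambda)$, defined for positive $\lambda\in[\lo,\hi]$, is a \emph{track} with constants $(C_0,q,\hi)$ if the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item With the convention $0^0=1$,
\[
\gamma(\lambda)=\sum_{i,l\ge0}c_{il}\,(\lambda/\hi)^{i/q}(\lo/\lambda)^{l/q},\qquad
\sum_{i,l\ge0}(1+i+l)\|c_{il}\|\le C_0 .
\]
\item The ball of radius $\lambda/C_0$ about $\gamma(\lambda)$ lies in $K$. On it there is a $C^2$ map $\tilde R_\lambda$ that vanishes at $\gamma(\lambda)$ and satisfies
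\begin{gather*}
\|R_\lambda-\tilde R_\lambda\|\le C_0\lambda^{14},\qquad \|D\tilde R_\lambda\|\le C_0,\\
\|D^2\tilde R_\lambda\|\le C_0\lambda^{-2},\qquad \|D\tilde R_\lambda(\gamma(\lambda))^{-1}\|\le C_0\lambda^{-1}.
\end{gather*}
\end{enumerate}
\end{definition}

\begin{lemma}[Tracking]\label{lem:track}
Given $p$, $(C_0,q,\hi)$ and $\epsilon>0$, there are $j_0$ and $c\in(0,1]$, independent of $a$ and $\lo$, with the following property. Let $\gamma$ be a track with these constants, let $j\ge j_0$, and suppose that $\|b_j-\gamma(2^{-j})\|\le2^{-12j}$. Run phases 2 and 3 of epoch $j$ without the tests. Then, for every $k>aj$ with $\lo\le c\lambda_k^{1+10/a}$, the state $s_k$ is well defined, satisfies \eqref{eq:test1}, and obeys
\[
\|s_k-\gamma(\lambda_k)\|\le\lambda_k^{12},\qquad\|s_k-b_j\|\le\epsilon .
\]
\end{lemma}

The proof is in Appendix~\ref{app:track}, and its idea is easiest to see when $a=4$. Each power of $\lambda_k$ is a geometric sequence $x^k$, with an unknown ratio $x\in(0,1]$. For even $k$, the filter predicts it with error
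\[
x^{k/2}(1-x)^{k/2}\le2^{-k}=\lambda_k^4,
\]
whatever the value of $x$. By \eqref{eq:cond} and Lemma~\ref{lem:charts}(c), an error of this size is small enough for the corrector.

\section{Main Results: Convergence of Controlled EM}

We first show that the controller preserves the stability of local maxima, isolated or not. Call a nonempty compact set $E\subset K$ of fixed points a \emph{peak} if $V$ is constant on $E$ and strictly larger at all other points of some neighborhood of $E$ in $K$.

\begin{proposition}[Stability]\label{prop:stab}
Under Assumption~\ref{ass:em}, let $U$ be a neighborhood of a peak $E$. If $m$ is close enough to $E$, then all iterates of phase 1 and all accepted states lie in $U$.
\end{proposition}

\begin{proof}
For any small $\varrho>0$, continuity gives a $\varrho'\in(0,\varrho]$ such that every $m$ close enough to $E$ satisfies $\dist(m,E)\le\varrho'$ and
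\begin{equation}\label{eq:trap}
\|G\|<\varrho/2\ \text{ on }\{\dist(\cdot,E)\le\varrho'\},\qquad
V>V(m)\ \text{ on }\{\varrho'\le\dist(\cdot,E)\le2\varrho\}.
\end{equation}
We show by induction that $\dist(s,E)\le\varrho'$ and $\lambda\|s-m\|\le\varrho/2$ throughout phase 1 of all epochs. Both bounds hold at $s=m$, and lowering $\lambda$ preserves them. A step of $T_\lambda$ preserves the second bound because
\[
T_\lambda(s)-m=\frac{s-m-G(s)}{1+\lambda}.
\]
This step has length at most $\|R_\lambda(s)\|\le\varrho$, and by Lemma~\ref{lem:lyap} its endpoint satisfies $V\le V_\lambda\le V(m)$. Thus \eqref{eq:trap} gives the first bound. Finally, \eqref{eq:test2} and \eqref{eq:trap} place every accepted state within $\varrho'$ of $E$.
\end{proof}

\subsection{Global and Local Linear Convergence}

\begin{theorem}[Linear convergence at every degeneracy]\label{thm:linear}
Under Assumptions~\ref{ass:em} and \ref{ass:tame}, the following holds for almost every initial state $m$. Some epoch is never abandoned, and its states converge to a fixed point $s^\infty$ of $T$ with $V(s^\infty)\le V(m)$. Moreover, for some integer $q\ge1$,
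\[
\|T(s_k)-s_k\|\le(1+\diam K)\,2^{-k/a},\qquad
\|s_k-s^\infty\|=\mathcal{O}\bigl(2^{-k/(aq)}\bigr).
\]
In particular, for $a=4$, the residual falls below $\varepsilon$ after at most
\[
4(p+10)\log_2(1/\varepsilon)+\mathcal{O}(1)
\]
EM steps, where the last term does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $m$ be as in Lemma~\ref{lem:charts}. By Lemma~\ref{lem:lyap}, phase 1 always terminates. Its outputs do not depend on the other phases, so $b_j$ is defined for every $j$, whether or not epoch $j$ is reached.

\emph{The posterior improves strictly.} The sequence $V_{2^{-j}}(b_j)$ is nonincreasing and at most $V(m)$. Suppose that it always equals $V(m)$. By Lemma~\ref{lem:lyap}, no step then changes $\vartheta$, so $T(b_j)=T(m)$ for all $j$. Since $G(b_j)\to0$, we get $b_j\to T(m)$ and $T(T(m))=T(m)$, which was excluded. Hence there is $\eta>0$ with $V(b_j)\le V(m)-\eta$ for all large $j$. Choose $\epsilon\in(0,\|G(m)\|]$ so that $V$ changes by at most $\eta$ over distances up to $\epsilon$.

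\emph{Late epochs are not abandoned.} By Lemma~\ref{lem:charts} and \eqref{eq:cond}, the curves $\gamma_\nu=\Gamma_\nu(m,\cdot)$ are tracks with common constants, with $\lo=0$ and $\tilde R_\lambda=R_\lambda$. By \eqref{eq:eb}, the point $b_j$ is within $\mathcal{O}(2^{-13j})$ of some $\gamma_\nu(2^{-j})$. For large $j$, Lemma~\ref{lem:track} therefore applies to all $k>aj$. It gives \eqref{eq:test1}, and the choice of $\epsilon$ gives \eqref{eq:test2}. So only finitely many epochs are abandoned, each after finitely many EM steps.

\emph{The last epoch converges.} This epoch may come before those just considered, so we use only the tests. The first inequality in \eqref{eq:test1} gives
\[
\|G(s_k)\|\le\lambda_k^2+\lambda_k\diam K .
\]
By \eqref{eq:eb} and Lemma~\ref{lem:charts}(b), it also places $s_k$ within $\mathcal{O}(\lambda_k^{1/q})$ of the finite set $\{\gamma_\nu(0^+)\}$. The second inequality in \eqref{eq:test1} gives $s_k-s_{k-1}\to0$, so the nearest point of this set is eventually constant. Call it $s^\infty$. Continuity gives $G(s^\infty)=0$ and $V(s^\infty)\le V(m)$. The count follows because all but finitely many cycles cost $p+10$ EM steps.
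\end{proof}

Together with Proposition~\ref{prop:stab}, this gives the local statement.

\begin{corollary}[Local convergence]\label{cor:local}
Under Assumptions~\ref{ass:em} and \ref{ass:tame}, let $E$ be a peak with a neighborhood that contains no fixed point outside $E$. Then, from almost every $m$ near $E$, the controller converges to a point of $E$ at the rates of Theorem~\ref{thm:linear}.
\end{corollary}

When $E$ is a point, these hypotheses describe a strict local maximizer that is an isolated fixed point. For such points, \citet{romero2020} prove that EM converges locally, and they need further inequalities to obtain a rate. In closed loop, those inequalities are unnecessary.

\subsection{Superlinear Convergence}

The filter in \eqref{eq:law} does not use the fact that the powers of $\lambda$ have a common denominator $q$. Since an epoch may be abandoned, the controller can afford to guess this denominator. Let $q_1,q_2,\dots$ take every positive integer value infinitely often.

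In the \emph{fast controller}, phase 1 and the tests are unchanged. Within epoch $j$, we restart the index at $s_0=b_j$ and set
\[
w=8q_j,\qquad\lambda_k=2^{-j2^{k/w}},\qquad t_k=\lambda_k^{1/q_j}.
\]
Phase 2 produces $s_1,\dots,s_{w-1}$. For $k\ge w$, we set $s_k=\mathcal{N}_{\lambda_k}(z_k)$, where $z_k$ is the value at $t_k$ of the polynomial of degree less than $w$ through the points $(t_{k-i},s_{k-i})$, $1\le i\le w$.

\begin{theorem}[Superlinear convergence]\label{thm:super}
Under Assumptions~\ref{ass:em} and \ref{ass:tame}, for almost every $m$, the fast controller converges to a fixed point $s^\infty$ with $V(s^\infty)\le V(m)$. It attains $\|s_k-s^\infty\|\le\varepsilon$ after $\mathcal{O}(\log\log(1/\varepsilon))$ EM steps. In the setting of Corollary~\ref{cor:local}, the limit lies in $E$.
\end{theorem}

\begin{proof}
Take $q$ from Lemma~\ref{lem:charts}, and a large $j$ with $q_j=q$. As before, $b_j$ is within $\lambda_0^{12}$ of $\gamma(\lambda_0)$ for a track $\gamma=\gamma_\nu$. We show by induction that $\|s_k-\gamma(\lambda_k)\|\le\lambda_k^{12}$. Steps 1 and 2 of Appendix~\ref{app:track} do not depend on the schedule, so it suffices to prove $\|z_k-\gamma(\lambda_k)\|=\mathcal{O}(\lambda_k^4)$ for $k\ge w$.

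The map $t\mapsto\gamma(t^q)$ is analytic at zero, and $\lambda_{k-w}^2=\lambda_k$. With exact data, the interpolation error is therefore
\[
\mathcal{O}(t_{k-w}^{\,w})=\mathcal{O}(\lambda_{k-w}^8)=\mathcal{O}(\lambda_k^4).
\]
For large $j$, we have $t_{i+1}\le t_i/2$ for all $i$. Each factor $|t_k-t_l|/|t_i-t_l|$ in a Lagrange weight is then at most $2$. So the errors in the data contribute at most $w2^w\lambda_{k-w}^{12}=\mathcal{O}(\lambda_k^6)$, which completes the induction.

It follows that $\|R_{\lambda_k}(s_k)\|=\mathcal{O}(\lambda_k^{12})$ and $\|s_k-\gamma(0^+)\|=\mathcal{O}(\lambda_k^{1/q})$. Since $\lambda_{k-1}\le\lambda_k^{1/2}$, all tests are passed when $j$ is large. Hence some epoch is never abandoned. The last part of the proof of Theorem~\ref{thm:linear} applies to that epoch and gives $\|s_k-s^\infty\|=\mathcal{O}(\lambda_k^{1/q})$, where $\lambda_k$ now decays doubly exponentially. The proof of Proposition~\ref{prop:stab} is unchanged.
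\end{proof}

\subsection{Smooth Models and Sampling Error}\label{sec:robust}

Two issues remain. Population EM maps are often smooth without being analytic. Also, a finite sample tends to turn a degenerate equilibrium into a badly conditioned one, so a useful bound must be uniform in the sample. We handle both issues at an isolated maximizer, by comparison with a reference system $(\bar T,\bar V)$, such as population EM.

\begin{assumption}\label{ass:smooth}
The pair $(\bar T,\bar V)$ satisfies Assumption~\ref{ass:em}, and $s^\star$ is an interior fixed point of $\bar T$ and a strict local minimizer of $\bar V$. For some integer $r\ge1$ and some $c_0>0$, on a closed ball $B$ about $s^\star$, the map $\bar T$ is $C^{14r}$ and
\[
\|s-\bar T(s)\|\ge c_0\|s-s^\star\|^r .
\]
\end{assumption}

No matching upper bound is required, so different directions may degenerate to different orders, along curved valleys. Fix an integer $0\le g<r$. We call $(T,V)$ a \emph{$\delta$-perturbation} if it satisfies Assumption~\ref{ass:em} on a set containing $B$, if
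\[
\|T-\bar T\|_{C^{14r}(B)}\le\delta,\qquad\sup_B|V-\bar V|\le\delta,
\]
and if the derivatives of $T-\bar T$ of order less than $g$ vanish at $s^\star$. The last condition is empty when $g=0$. The natural resolution of the problem is $\delta^{1/(r-g)}$, the distance from $s^\star$ at which the bounds on drift and perturbation become comparable.

\begin{theorem}[Robust linear convergence]\label{thm:robust}
Under Assumption~\ref{ass:smooth}, for almost every $m$ near $s^\star$, there is a constant $C$ with the following property. Apply the controller \eqref{eq:law}, with any integer $a\ge4$, to any $\delta$-perturbation. If
\[
k\ge Ca\qquad\text{and}\qquad\lambda_k^{1+10/a}\ge C\delta^{r/(r-g)},
\]
then within its first $Ck$ EM steps the controller accepts a state $s_k$ with $\|s_k-s^\star\|\le C\lambda_k^{1/r}$.

In particular, convergence is linear when $\delta=0$. For small $\delta>0$, the choice $a=\lceil\log_2(1/\delta)\rceil$ attains the error $\mathcal{O}(\delta^{1/(r-g)})$ in $\mathcal{O}(\log^2(1/\delta))$ EM steps.
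\end{theorem}

The proof is in Appendix~\ref{app:robust}. For a sample of size $n$ with $\delta$ of order $n^{-1/2}$, the cost is $\mathcal{O}(\log^2n)$ passes through the data, for every finite order of degeneracy.

\section{Conclusion and Next Steps}

We have shown that the sublinear convergence of EM can be removed by feedback for every Lipschitz subanalytic EM map, and at every smooth isolated maximizer of finite order. A generic prior gives the moving equilibrium a conditioning whose exponents are the same for all models, and a filter of growing order follows that equilibrium to its limit.

The results have limitations. We assume exact arithmetic. We do not bound the initial transient in terms of the size of the problem, and with our conservative tolerances it can be very long. We make no claim about practical running times. From a distant initial state, the limit is a fixed point that need not be a local maximizer, as is also the case for EM. A natural next step is an implementation that adapts the filter order and the schedule to the observed residuals. We also leave open whether a scalar step-size feedback, which suffices for a nearly linear rate under fourth-order growth, can handle every degeneracy.

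\appendix

\section{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}

The map $T_\lambda$ sends $K$ into $(K+\lambda m)/(1+\lambda)$, which is a compact subset of $\inter K$. Put $\theta=\vartheta(s)$ and $\theta^+=\vartheta(T_\lambda(s))$. We have
\[
(1+\lambda)L(T_\lambda(s),\cdot)=L(T(s),\cdot)+\lambda L(m,\cdot).
\]
By \eqref{eq:surrogate}, $\theta^+$ is therefore the unique minimizer of $\ell+d(\cdot,\theta)-\lambda L(m,\cdot)$. Comparing the values at $\theta^+$ and $\theta$ gives
\[
V_\lambda(T_\lambda(s))+d(\theta^+,\theta)\le V_\lambda(s),
\]
with strict inequality if $\theta^+\ne\theta$.

Let $\bar s$ be an accumulation point of a trajectory. It lies in $\inter K$, where $V_\lambda$ is continuous, so monotonicity gives $V_\lambda(T_\lambda(\bar s))=V_\lambda(\bar s)$. Hence $\vartheta(T_\lambda(\bar s))=\vartheta(\bar s)$. Since $T_\lambda$ depends on its argument only through $\vartheta$, the point $T_\lambda(\bar s)$ is fixed. It is also an accumulation point of the trajectory, which proves the last claim. \hfill$\blacksquare$

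\section{Proof of Lemma~\ref{lem:charts}}\label{app:charts}

We use two published facts.

\begin{itemize}[itemsep=2pt]
\item \emph{Cell decomposition} (L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84:497--540, 1996). Compact subanalytic sets are definable in the o-minimal structure $\R_{\mathrm{an}}$. Any finite family of sets definable in this structure admits a compatible finite cylindrical decomposition into analytic cells.
\item \emph{Puiseux's theorem with parameters} \citep{pawlucki1984}. Let $U\subset\R^p$ be an open ball, and let $\Gamma:U\times(0,b)\to\R^p$ be bounded, analytic and subanalytic. Then there are an integer $q\ge1$ and a subanalytic subset of $U$ of dimension less than $p$ such that, for every $m\in U$ outside this subset, $(m',t)\mapsto\Gamma(m',t^q)$ extends analytically to a neighborhood of $(m,0)$.
\end{itemize}

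Put $M_\lambda(s)=s+G(s)/\lambda$ and
\[
Z=\{(m',\lambda,s):0<\lambda<1,\ s\in K,\ M_\lambda(s)=m'\}.
\]
This definable set is a graph over the variables $(\lambda,s)$, so $\dim Z\le p+1$. Take a cell decomposition, in the order $(m',\lambda,s)$, that is compatible with $Z$ and with $\{0<\lambda<1\}$.

Almost every $m$ lies in an open cell $U$ of $\R^p$. The cell directly above $U\times\{0\}$ has the form $\{(m',\lambda):m'\in U,\ 0<\lambda<b(m')\}$, with $b$ continuous and positive. It has dimension $p+1$. Consequently, the cells of $Z$ above it are the graphs of finitely many analytic maps $\Gamma_\nu$ with values in $K$. Cover $U$ by countably many balls whose closures lie in $U$, and apply Puiseux's theorem on each. After discarding a null set and taking a common multiple $q$, we obtain (a) and (b) for small $\kappa$ and $t_*$.

For (c), fix $\nu$ and $\lambda$, and write $\Gamma=\Gamma_\nu(\cdot,\lambda)$. The map $M_\lambda$ has Lipschitz constant at most $L_0/\lambda$, where $L_0=1+\operatorname{Lip}(G)$. Since $M_\lambda\circ\Gamma$ is the identity,
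\[
\|\Gamma(m')-\Gamma(m'')\|\ge(\lambda/L_0)\|m'-m''\|.
\]
Thus $\Gamma$ is injective and $\|(D\Gamma)^{-1}\|\le L_0/\lambda$. The image $O\subset K$ of the open ball $\{\|m'-m\|<\kappa\}$ is open, and its boundary lies in the image of the bounding sphere. If $\|m'-m\|\le\kappa/2$, the displayed inequality puts that boundary at distance at least $\kappa\lambda/(2L_0)$ from $\Gamma(m')$. So $O$ contains the required ball.

On $O$, the map $M_\lambda=\Gamma^{-1}$ is analytic, and
\[
\|D^2G\|=\lambda\|D^2M_\lambda\|\le\lambda\,\|(D\Gamma)^{-1}\|^3\,\|D^2\Gamma\|=\mathcal{O}(\lambda^{-2}),
\]
because (b) bounds $D^2\Gamma$ uniformly in $\lambda$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:track} (Tracking)}\label{app:track}

All implied constants depend only on $p,C_0,q,\hi$. We take $j_0$ so large that every weight in the epoch is at most $\hi$ and small relative to these constants.

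\paragraph{Step 1: the corrector.} We claim that if $\|z-\gamma(\lambda)\|\le C_1\lambda^4$, and $\lambda$ is small in terms of $p,C_0,C_1$, then $\mathcal{N}_\lambda(z)$ is defined and
\[
\|\mathcal{N}_\lambda(z)-\gamma(\lambda)\|\le\lambda^{12}.
\]
In this step, constants may also depend on $C_1$. The ball $B'$ of radius $(C_1+1)\lambda^4$ about $\gamma(\lambda)$ lies in the ball of Definition~\ref{def:track}(ii) and contains the points used to form $J$. On $B'$, the derivative $D\tilde R_\lambda$ varies by $\mathcal{O}(\lambda^2)$. Replacing $R_\lambda$ by $\tilde R_\lambda$ changes $J$ by $\mathcal{O}(\lambda^{10})$. Hence $\|J-D\tilde R_\lambda\|=\mathcal{O}(\lambda^2)$ on $B'$, and $J$ is invertible with $\|J^{-1}\|=\mathcal{O}(1/\lambda)$.

For $z'\in B'$, write $\tilde R_\lambda(z')=A(z'-\gamma(\lambda))$, where $A$ is the average of $D\tilde R_\lambda$ over the segment joining the two points. Then
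\[
z'-J^{-1}R_\lambda(z')-\gamma(\lambda)
=J^{-1}\bigl[(J-A)(z'-\gamma(\lambda))-(R_\lambda-\tilde R_\lambda)(z')\bigr].
\]
The right side has norm at most $\mathcal{O}(\lambda)\|z'-\gamma(\lambda)\|+\mathcal{O}(\lambda^{13})$. So the iterates stay in $B'$. After nine steps the error is $\mathcal{O}(\lambda^{13})$, which is at most $\lambda^{12}$.

\paragraph{Step 2: filling the memory.} By Definition~\ref{def:track}(i), $\gamma$ is $C_0$-Lipschitz as a function of $\log\lambda$. Consecutive weights $\lambda'>\lambda$ in phase 2 satisfy $\log(\lambda'/\lambda)\le\lambda^4$. A point within $(\lambda')^{12}$ of $\gamma(\lambda')$ is thus within $\mathcal{O}(\lambda^4)$ of $\gamma(\lambda)$. Step 1 and induction show that the error is at most $\lambda^{12}$ throughout phase 2.

\paragraph{Step 3: the filter.} Let $k>2aj$, and assume that $\|s_i-\gamma(\lambda_i)\|\le\lambda_i^{12}$ for $aj\le i<k$. The order $w=\lfloor2k/a\rfloor$ satisfies
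\[
w\le k/2,\qquad2^w\le\lambda_k^{-2},\qquad4^{-w}\le4\lambda_k^4.
\]
Replacing the stored states by the exact values $\gamma(\lambda_{k-i})$ therefore changes the prediction by at most
\[
2^w\lambda_{k-w}^{12}\le\lambda_k^{-2}\lambda_k^{6}=\lambda_k^4.
\]
With exact values, the prediction error is the $w$th backward difference of $\gamma(\lambda_k)$. Consider one mode of its expansion,
\[
e_k=(\lambda_k/\hi)^{i/q}(\lo/\lambda_k)^{l/q}.
\]
Unless it vanishes identically, this is a geometric sequence with ratio $x=2^{(l-i)/(aq)}$, and it is at most $1$ when $\lo\le\lambda_k\le\hi$. Its $w$th backward difference has modulus
\[
\Delta=e_{k-w}|x-1|^w=e_k|1-1/x|^w.
\]
We bound $\Delta$ uniformly in $i$, $l$ and $a$.

\begin{itemize}[itemsep=2pt]
\item Suppose $x\le1$. Put $\bar k=a\log_2(1/\hi)$, so that $\bar k\le k-w$ and $e_{k-w}\le x^{k-w-\bar k}$. Put $w'=w-4\bar k/a$. Since $k-2w\ge(1-4/a)k\ge(1-4/a)\bar k$, we have $k-w-\bar k\ge w'$. If $w'>0$, then $\Delta\le[x(1-x)]^{w'}\le4^{-w'}$. If $w'\le0$, then $\Delta\le1\le4^{-w'}$. In both cases, $\Delta\le\hi^{-8}4^{-w}\le4\hi^{-8}\lambda_k^4$.
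\item Suppose $1<x\le4/3$. Then $\Delta\le4^{-w}\le4\lambda_k^4$.
\item Suppose $x>4/3$. Then $l/q>a\log_2(4/3)>2a/5$. Since $\lo/\lambda_k\le\lambda_k^{10/a}$, we get $\Delta\le e_k\le\lambda_k^4$.
\end{itemize}

Summing over the modes shows that the prediction is within $\mathcal{O}(\lambda_k^4)$ of $\gamma(\lambda_k)$. Step 1 completes the induction.

\paragraph{Step 4: the tests.} By Definition~\ref{def:track}(ii), $\|R_{\lambda_k}(s_k)\|=\mathcal{O}(\lambda_k^{12})$, which is at most $\lambda_k^2$. Put $\tau=\log_2(1/\lambda_k)\ge j$. By Definition~\ref{def:track}(i), both $s_k$ and $s_{k-1}$ are at distance
\[
\mathcal{O}\bigl(2^{-\tau/q}+c^{1/q}\,2^{-10\tau/(aq)}\bigr)
=\mathcal{O}\bigl(2^{-\tau/q}+c^{1/q}\min\{1,a/\tau\}\bigr)
\]
from $c_{00}$. Likewise, $\|b_j-c_{00}\|=\mathcal{O}(2^{-j/q}+c^{1/q})$. Taking $c$ small and $j_0$ large gives $\|s_k-s_{k-1}\|\le a/\tau$ and $\|s_k-b_j\|\le\epsilon$. \hfill$\blacksquare$

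\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Translate so that $s^\star=0$. Implied constants may depend on the reference system and on $m$, but not on $\delta$, $a$, $k$ or the perturbation. When $C$ is large, the hypothesis on $k$ forces $\delta$ to be small, and we use this freely.

\paragraph{Step 1: a polynomial model.} Let $P$ and $Q$ be the Taylor polynomials at zero, of degree $14r-1$, of $\mathrm{id}-\bar T$ and $\bar T-T$, respectively. The coefficients of $Q$ are $\mathcal{O}(\delta)$, and $Q$ has no terms of degree less than $g$. Set
\[
\tilde R_\lambda(s)=P(s)+Q(s)+\lambda(s-m).
\]
Then $\|R_\lambda(s)-\tilde R_\lambda(s)\|=\mathcal{O}(\|s\|^{14r})$ on $B$. Shrink $B$ so that $\|P(s)\|\ge c_0\|s\|^r/2$ on it.

Choose $\varrho,\varrho'$ and $m\neq0$ so that \eqref{eq:trap} holds for the reference system with $E=\{0\}$, and the ball of radius $2\varrho$ lies in $B$. The inequalities in \eqref{eq:trap} are strict and concern compact sets, so they persist for small $\delta$. Thus all iterates of phase 1 and all accepted states lie in $B$.

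We also require $m$ to be generic in the sense of Lemma~\ref{lem:charts}, applied to $P$ on $B$. Let $\Gamma_\nu$ be the resulting maps, and enlarge $q$ to a multiple of $r$. For a small constant $u_0\le1$, chosen below, put
\[
u=\delta\lambda^{g/r-1},\qquad\lo=(2\delta/u_0)^{r/(r-g)}.
\]
Then $\lambda\ge\lo$ is equivalent to $u\le u_0/2$. If $s\in B$, $\lo\le\lambda\le1$ and $\|R_\lambda(s)\|\le\lambda^2$, then $c_0\|s\|^r=\mathcal{O}(\lambda+\delta\|s\|^g)$. Since $\delta\le\lambda^{1-g/r}$, this gives
\begin{equation}\label{eq:local}
\|s\|=\mathcal{O}(\lambda^{1/r}),
\end{equation}
with a constant independent of $u_0$.

\paragraph{Step 2: the perturbed tracks.} The equation $P(\Gamma_\nu)=\lambda(m'-\Gamma_\nu)$ implies $\|\Gamma_\nu(m',\lambda)\|=\mathcal{O}(\lambda^{1/r})$ for real $m'$. The holomorphic map $\Gamma_\nu(m',t^q)$ is therefore divisible by $t^{q/r}$. Hence
\[
Q(\Gamma_\nu(m',t^q))=\delta\,t^{qg/r}H_\nu(m',t),
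\]
where $H_\nu$ and its first derivatives are holomorphic and bounded, uniformly over the perturbations, on the set in Lemma~\ref{lem:charts}(b). We take $H_\nu=0$ if $\delta=0$. With $\lambda=t^q$, we obtain
\begin{equation}\label{eq:chart}
\tilde R_\lambda(\Gamma_\nu(m',\lambda))=\lambda\bigl[m'-m+uH_\nu(m',t)\bigr].
\end{equation}

Now regard $t$ and $u$ as independent complex variables, with $|t|\le t_*$ and $|u|\le u_0$. For small $u_0$, the map $m'\mapsto m-uH_\nu(m',t)$ is a $\frac12$-contraction from the complex ball of radius $\kappa$ about $m$ into the ball of radius $\kappa/2$. Its fixed point $\mu_\nu(t,u)$ is holomorphic, being a uniform limit of holomorphic iterates, and it is real for real arguments. Define
\[
\gamma_\nu(\lambda)=\Gamma_\nu\bigl(\mu_\nu(\lambda^{1/q},\delta\lambda^{g/r-1}),\lambda\bigr),\qquad\hi=(t_*/2)^q.
\]
We have $2t/t_*=(\lambda/\hi)^{1/q}$ and $2u/u_0=(\lo/\lambda)^{1-g/r}$, and $1-g/r$ is an integer multiple of $1/q$. Cauchy's estimates for the bounded holomorphic map $\Gamma_\nu(\mu_\nu(t,u),t^q)$ therefore give Definition~\ref{def:track}(i), with a uniform $C_0$.

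For part (ii), the required ball lies in $B$ by Lemma~\ref{lem:charts}(c). Its points have norm $\mathcal{O}(\lambda^{1/r})$, so $\|R_\lambda-\tilde R_\lambda\|=\mathcal{O}(\lambda^{14})$ there. The polynomial $\tilde R_\lambda$ has bounded derivatives on $B$. Differentiating \eqref{eq:chart} gives
\[
(D\tilde R_\lambda)^{-1}=\lambda^{-1}D_{m'}\Gamma_\nu\,(I+uD_{m'}H_\nu)^{-1}=\mathcal{O}(1/\lambda).
\]
Thus the curves $\gamma_\nu$ are tracks whose constants do not depend on the perturbation.

\paragraph{Step 3: a good epoch.} Let $\lambda=2^{-j}\ge\lo$, with $j$ large. By \eqref{eq:local}, we have $\|\tilde R_\lambda(b_j)\|=\mathcal{O}(\lambda^{14})$ and $\|Q(b_j)\|=\mathcal{O}(u_0\lambda)$. For small $u_0$, the point
\[
m'=b_j+P(b_j)/\lambda=m+\bigl(\tilde R_\lambda(b_j)-Q(b_j)\bigr)/\lambda
\]
is therefore within $\kappa$ of $m$. By Lemma~\ref{lem:charts}(a), $b_j=\Gamma_\nu(m',\lambda)$ for some $\nu$. Equation \eqref{eq:chart} and the contraction property give $\|m'-\mu_\nu\|=\mathcal{O}(\lambda^{13})$. Hence $\|b_j-\gamma_\nu(\lambda)\|\le\lambda^{12}$.

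Choose $\epsilon>0$ smaller than $\|m-\bar T(m)\|/2$, and so small that $\bar V<\bar V(m)$ on the closed ball of radius $2\epsilon$ about zero. Fix $j=j_1$ large enough for the preceding paragraph, for Lemma~\ref{lem:track}, and for \eqref{eq:local} to give $\|b_{j_1}\|\le\epsilon$. For small $\delta$, epoch $j_1$ then passes all tests at every index $k$ with $\lo\le c\lambda_k^{1+10/a}$.

\paragraph{Step 4: the cost.} For each $j\le j_1$, the length of phase 1 is bounded uniformly over all small perturbations. Otherwise, there would be perturbations with $\delta\to0$ that have arbitrarily long trajectories in $B$ with residual at least $2^{-14j}$. A diagonal limit would give an infinite trajectory of the reference system with the same property, contradicting Lemma~\ref{lem:lyap}. Phase 2 costs $\mathcal{O}(a)$ EM steps in each of these epochs.

Let $k$ be as in the theorem, with $C$ large. By Step 3, some epoch $j\le j_1$ accepts a state of index $k$. Until this first happens, each epoch performs at most $k$ cycles of phase 3. The total cost is therefore $\mathcal{O}(a+k)=\mathcal{O}(k)$, and \eqref{eq:local} gives the error bound.

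Finally, let $a=\lceil\log_2(1/\delta)\rceil$, and take the largest $k$ with $\lambda_k\ge2^{10r}C\delta^{r/(r-g)}$. Then $\lambda_k\ge\delta^r$, so $\lambda_k^{10/a}\ge2^{-10r}$, and $k$ is admissible for small $\delta$. We have $k\le ra^2$ and $\lambda_k^{1/r}=\mathcal{O}(\delta^{1/(r-g)})$, which proves the last claim. \hfill$\blacksquare$

\section{Illustrative Examples}\label{app:examples}

\paragraph{Gaussian mixtures.} Consider data $y^{(1)},\dots,y^{(n)}$ of norm at most $\rho$, where $\rho>0$, and any number of Gaussian components with known covariances $\Sigma_c$. The sufficient statistics are the counts $N_c$ and the sums $Y_c$ of the points assigned to each component. Take
\[
K=\Bigl\{(N_c,Y_c)_c:\ \sum_cN_c=n,\ \ \|Y_c\|\le\rho N_c\Bigr\}.
\]
In the example of \citet{romero2020}, the weights are known and the means have independent priors $\mathcal{N}(\theta_{c,0},\Sigma_{c,0})$. The M-step is
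\[
\vartheta_c=(\Sigma_{c,0}^{-1}+N_c\Sigma_c^{-1})^{-1}(\Sigma_{c,0}^{-1}\theta_{c,0}+\Sigma_c^{-1}Y_c).
\]
Thus $T$ and $V$ are analytic near $K$, and Assumptions~\ref{ass:em} and \ref{ass:tame} hold.

With unknown weights and flat priors, the M-step returns the weights $N_c/n$ and the means $Y_c/N_c$. Then $T$ and $V$ are analytic functions of the quantities
\[
v_{ic}=N_c\,\varphi_c\bigl(y^{(i)}-Y_c/N_c\bigr),
\]
where $\varphi_c$ is the centered Gaussian density with covariance $\Sigma_c$. The sums $\sum_cv_{ic}$ are bounded away from zero. Each $v_{ic}$ is subanalytic and has a bounded gradient, since $Y_c/N_c$ is bounded. So both assumptions hold again. Theorems~\ref{thm:linear} and \ref{thm:super} therefore apply to every data set, including when components merge or their weights vanish.

\paragraph{An over-specified fit.} Fit $\frac12\mathcal{N}(\theta,I)+\frac12\mathcal{N}(-\theta,I)$ to $n$ standard normal observations. Here
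\[
T(s)=\frac1n\sum_{i=1}^ny^{(i)}\tanh\langle y^{(i)},s\rangle,\qquad
\bar T(s)=s-\|s\|^2s+\mathcal{O}(\|s\|^5).
\]
With the log-likelihood divided by $n$, Theorem~\ref{thm:robust} applies with $r=3$, $g=1$ and $\delta=\mathcal{O}_P(n^{-1/2})$. It gives the error $\mathcal{O}_P(n^{-1/4})$ in $\mathcal{O}(\log^2n)$ EM steps, whereas EM takes on the order of $\sqrt n$ steps \citep{dwivedi2020}. Homogeneous examples of this kind can also be accelerated by the methods of \citet{ho2020} and \citet{ren2022}. We include it to show that the radius in Theorem~\ref{thm:robust} agrees with the known statistical rate.

\paragraph{General objectives.} Let $\ell$ be analytic near a compact convex semialgebraic set $X$, and let $\beta>0$ be a Lipschitz constant of $\nabla\ell$ on $X$. For $\theta\in X$, put
\[
L(s,\theta)=\beta\bigl(\langle s,\theta\rangle-\|\theta\|^2/2\bigr),\qquad\bar S(\theta)=\theta-\nabla\ell(\theta)/\beta.
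\]
Then \eqref{eq:surrogate} holds with $d$ equal to the gap in the usual quadratic upper bound, and $\vartheta$ is the projection onto $X$. Assumptions~\ref{ass:em} and \ref{ass:tame} hold on a large ball $K$. Thus Theorems~\ref{thm:linear} and \ref{thm:super} apply to projected gradient descent on any analytic objective.

Suppose instead that $\ell$ is only $C^\infty$ and grows at least like $\|\theta-\theta^\star\|^{r+1}$ at an interior minimizer $\theta^\star$. The Taylor polynomial $f$ of $\ell-\ell(\theta^\star)$ of degree $r+1$ has the same growth. The Bochnak--{\L}ojasiewicz inequality, $\|\theta-\theta^\star\|\,\|\nabla f(\theta)\|\ge c|f(\theta)|$ near $\theta^\star$ \citep[see][]{kmp2000}, gives $\|\nabla f(\theta)\|\ge c'\|\theta-\theta^\star\|^r$. Since $\nabla\ell-\nabla f=\mathcal{O}(\|\theta-\theta^\star\|^{r+1})$, Assumption~\ref{ass:smooth} follows. Fourth-order growth at an isolated minimizer is the case $r=3$.

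\end{document}
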